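# On the height of the double descent peak for the logistic loss with noiseless labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving a classifier more parameters or more data can make it worse. For the square loss, the error can climb all the way back to chance. For the logistic loss on noiseless labels, d'Ascoli, Gabrié, Sagun and Biroli saw no such peak in their model of structured data. We determine how far this observation extends.

We work in the Gaussian equivalent of their random feature model, taking the proportional limit and then sending the ridge penalty to zero. For every block structure, if the test error is $\theta/\pi$, then after any increase in width and sample size it is $\theta'/\pi$ with
$$\theta'\cot\theta'\ \ge\ \cos^2\theta .$$
In particular, the error grows by a factor less than $\sqrt3$. The inequality is sharp at every error level, already for two blocks and a fixed sample size. With more blocks, the sample-wise curve can nearly attain it any prescribed number of times. Beyond the interpolation threshold, the error strictly decreases with the width.

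## 1 Introduction

The test error of a learning model need not improve with its resources. It often falls, rises near the point where the training set can first be fitted, and falls again [2, 3]. In solvable models this double descent curve is described by a few self-consistent equations. One can solve them numerically for a given data distribution, but that does not reveal which features of the curve hold for all distributions.

D'Ascoli et al. [1] solved such equations for a random feature model whose inputs consist of blocks of different variance. On noiseless labels they found a large peak for the square loss and none for the logistic loss, whether the teacher was aligned with the salient block or not. They attributed this to implicit regularization by the logistic loss. Three questions follow:

1. Does this protection hold for every data structure?
2. If a peak can occur, how high can it be?
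3. Can the error rise more than once?

We answer them for noiseless labels and vanishing ridge penalty, in the Gaussian equivalent model that the computation of [1] solves.

**Contributions.** Our main result, in Section 3, bounds every later test error by an explicit function of the present one. This function does not depend on the blocks, the teacher or the activation, and the width and the sample size may grow together. We also prove that width always helps once the model interpolates.

In Section 4 we construct data structures showing that the function cannot be lowered at any point. The worst-case cost of more data or more parameters is therefore a factor of exactly $\sqrt3$. The same section gives sample-wise curves with arbitrarily many peaks of nearly maximal height. The proofs are in the appendix.

## 2 Related Work

Asymptotic formulas for random feature classifiers were obtained in [4, 7]. They were extended in [1] to the strong and weak features model of [19]. Loureiro et al. [5] proved such formulas for Gaussian features with general covariance, and their theorem is our starting point. Hu and Lu [6] justified the Gaussian replacement for isotropic inputs and smooth odd activations.

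Double descent in classification is known. Peaks appear in numerical solutions of the asymptotic equations in [4, 7, 9], near the separability transition characterized by Candès and Sur [10]. On separable data, the logistic estimator with vanishing penalty is the maximum margin classifier [11]. Montanari et al. [8] derived its asymptotic error, and their curves for random features decrease with the width.

Multiple peaks have mostly been studied in regression [12, 13, 14]. A recent preprint [15] also locates several peaks for other convex losses on correlated features. Tuning the ridge penalty removes the peaks in some regression settings [12].

We know of no earlier bound on the height of a classification peak that is uniform over covariances and teachers, without tuned regularization. Two devices in our proof are borrowed. The convex program in Lemma 5 is a version of the limiting Gordon problem of [8]. The description of finite width by a renormalized ridge is standard in regression; see [16].

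## 3 A universal bound on the peak

**Strong and weak features model.** The input $x\sim\mathcal N(0,\Sigma_x)$ in $\mathbb R^D$ has finitely many blocks. Block $l$ has dimension $\phi_lD$ and variance, or saliency, $\sigma_l>0$. The teacher $\beta$ has independent centered Gaussian entries, with variance $\sigma_{\beta,l}\ge0$ in block $l$, not all zero. Labels are noiseless: $y=\operatorname{sign}(\beta\cdot x)$. The share of block $l$ in the teacher's score is
$$\mu_l=\frac{\phi_l\sigma_l\sigma_{\beta,l}}{\sum_j\phi_j\sigma_j\sigma_{\beta,j}} .$$

**Random feature model.** We measure sizes in units of $D$, so there are $ND$ samples and $PD$ features, with $N,P>0$. For an odd activation $\varsigma$ and $g\sim\mathcal N(0,\sum_l\phi_l\sigma_l)$, put
$$\kappa_1=\frac{\mathbb E[g\,\varsigma(g)]}{\mathbb E g^2},\qquad \kappa_\star^2=\mathbb E\big(\varsigma(g)-\kappa_1g\big)^2 .$$
We assume $\kappa_1\ne0$ and $0<\kappa_\star<\infty$, as holds for $\tanh$. The Gaussian equivalent of the features $\varsigma(Fx/\sqrt D)$ is
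$$v=\kappa_1Fx/\sqrt D+\kappa_\star\xi .$$
Here $F$ is a fixed standard Gaussian matrix, and $\xi$ is a standard Gaussian vector drawn afresh for each input. The weights minimize
$$\sum_i\log\big(1+e^{-y_i\,w\cdot v_i/\sqrt{PD}}\big)+\frac\lambda2\|w\|^2 .$$

For $\lambda>0$ the test error converges in probability as $D\to\infty$ [5]. We write
$$\epsilon(N,P)=\theta(N,P)/\pi$$
for any limit point of this asymptotic error as $\lambda\to0^+$. Every statement below holds for every choice of limit points.

**The peak function and the threshold.** For $\theta\in(0,\pi/2)$, define $\Theta(\theta)\in(\theta,\pi/2)$ by
$$\Theta\cot\Theta=\cos^2\theta .$$
The function $\Theta$ is continuous and increasing. With $s_l=\kappa_1^2\sigma_l$, let
$$M_\infty(\zeta)=\sum_l\frac{\mu_ls_l}{s_l+\zeta},\qquad n_\infty(\zeta)=\sum_l\frac{\phi_ls_l}{s_l+\zeta}+\frac{\kappa_\star^2}{\zeta}.$$
Let $\zeta_0>0$ solve $n_\infty(\zeta_0)=P$, and set
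$$\cos^2\theta_0(P)=M_\infty(\zeta_0),\qquad N_\star(P)=\frac{\pi P}{\Theta(\theta_0(P))}.$$
The angle $\theta_0(P)\in(0,\pi/2)$ is the smallest angle to the teacher that width $P$ allows. It decreases with $P$, so $N_\star$ increases. The curve $N=N_\star(P)$ is the interpolation threshold: Lemma 6 shows that the limiting solution has positive margin exactly when $N<N_\star(P)$.

**Main analytical result.**

> **Theorem 1.** In the model above, for every block structure and activation:
>
> **(a)** If $N'\ge N$ and $P'\ge P$, then $\theta(N',P')\le\Theta\big(\theta(N,P)\big)$. In particular,
> $$\epsilon(N',P')<\sqrt3\,\epsilon(N,P).$$
>
> **(b)** If $N<N_\star(P)$ and $P'>P$, then $\epsilon(N,P')<\epsilon(N,P)$.
>
> **(c)** If $N\ge N_\star(P)$, then $\theta_0(P)\le\theta(N,P)\le\Theta(\theta_0(P))$.

The factor $\sqrt3$ follows from $\Theta\cot\Theta<1-\Theta^2/3$, which gives $\Theta(\theta)<\sqrt3\sin\theta$. Moreover $\Theta(\theta)/\theta\to\sqrt3$ as $\theta\to0$. Some rounded values of the bound are:

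| Present test error | 1% | 10% | 25% |
|---|---|---|---|
| Supremum of later test errors | 1.73% | 16.9% | 37.1% |

**Steps and validity of the analysis.** The saddle-point equations split into a part that depends only on the data and a part that depends only on the loss. The data part obeys differential inequalities that are valid for every spectrum. The loss part has a convexity property, which comes from the total positivity of the Gaussian kernel. Together they confine the learning curve.

We use three published results: the asymptotic formula of [5], the deterministic equivalent of a sample covariance matrix [17], and the variation diminishing theorem [18]. Each is stated where it is needed. Our theorems concern the Gaussian equivalent model. They transfer to the nonlinear features wherever Gaussian equivalence holds at fixed $\lambda>0$, and we do not prove that equivalence here.

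## 4 Effect of data structure on the peak

The bound of Theorem 1(a) is the best possible at every error level.

> **Theorem 2.** Fix $\theta\in(0,\pi/2)$ and $\delta>0$. In the model of Section 3:
>
> **(a)** For every activation satisfying our assumptions at unit input variance, there are a two-block structure with $\sum_l\phi_l\sigma_l=1$, a sample size $N$ and widths $P<P'$ such that
> $$|\theta(N,P)-\theta|<\delta,\qquad|\theta(N,P')-\Theta(\theta)|<\delta .$$
>
> **(b)** For the $\tanh$ activation and every $K\ge1$, there are a structure with $K+2$ blocks and small total variance, a width $P$, and sample sizes $N_1<N_1'<\dots<N_K<N_K'$ such that, for all $j$,
> $$|\theta(N_j,P)-\theta|<\delta,\qquad|\theta(N_j',P)-\Theta(\theta)|<\delta .$$

**Weak features act as label noise.** In part (a), a share $\cos^2\theta$ of the teacher lies in a small, very salient block, which a narrow model already captures. The remainder lies in a block too weak to be seen at either width. The additional features therefore bring almost no signal. They only allow the model to fit the examples whose labels were decided by the weak block.

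**Why the peak is easy to miss.** By Theorem 1(c), up to the threshold the error stays within a factor $\sqrt3$ of the approximation error. No net rise is possible over a range of such widths in which $\theta_0$ falls by that factor. A peak of full height before interpolation requires a plateau in the approximation error.

**Width and sample size play different roles.** All the peaks in part (b) lie in the interpolating phase. They appear as successive blocks that carry no signal come into use for fitting the data. By Theorem 1(b), no data structure can produce such oscillations along the width in that phase.

## 5 Conclusion

On noiseless labels, the logistic loss with vanishing penalty limits double descent but does not eliminate it. In the Gaussian equivalent random feature model, the worst case over all data structures is the curve $\theta'\cot\theta'=\cos^2\theta$. We make no claim for flipped labels or for a fixed positive penalty. It would be interesting to find the corresponding sharp curve as a function of the flip rate, and to know whether a bound of this kind survives feature learning.

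## A Analytical derivations

### A.1 Outline

Section A.2 treats the data, and Section A.3 states the saddle-point equations. Section A.4 treats the loss. Sections A.5 and A.6 describe the solutions as $\lambda\to0$. The theorems are proved in Sections A.7 and A.8.

We use $T=\tan^2\theta$ in place of the angle, and put
$$u_\star(T)=\frac{\tan\theta}{\theta}-1 .$$
This is an increasing bijection of $(0,\infty)$, and we denote its inverse by $T_\star$. Then $T_\star(\tan^2\theta)=\tan^2\Theta(\theta)$ and $T_\star(u)>u$. We also write $u_0=u_0(P)=\tan^2\theta_0(P)>0$.

### A.2 Spectral inequalities

Let $\nu$ be the teacher's score, normalized to unit variance. Let $\Omega=\mathbb E[vv^\top]$ and $h=\mathbb E[v\nu]$. Let $e_i$ and $o_i$ be the eigenvalues and eigenvectors of $\Omega/P$. We use two limiting measures:

- $\tau$ is the limit of $D^{-1}\sum_i\delta_{e_i}$, and has mass $P$.
- $\mu$ is the limit of $\sum_i\frac{(h\cdot o_i)^2}{Pe_i}\delta_{e_i}$, completed to a probability measure by an atom at $0$.

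Their existence follows from the computation below. Apart from the atom, both are supported in a compact subset of $(0,\infty)$, because $\kappa_\star>0$.

For $k>0$ put $a=e/(e+k)$ and
$$M=\int a\,d\mu,\qquad n=\int a\,d\tau,$$
$$u=\frac1M-1,\qquad b=\frac{\int a^2d\mu}{M^2}-1,\qquad r=\frac{\int a^2d\tau}{n}.$$

Let $C=\kappa_1^2\Sigma_x$ and $\hat C=C^{1/2}F^\top FC^{1/2}/(PD)$. The deterministic equivalent [17] states that, for $\bar k>0$, normalized traces and fixed unit quadratic forms of
$$\bar k(\hat C+\bar k)^{-1}-\zeta(C+\zeta)^{-1}$$
tend to zero almost surely. Here $\zeta>0$ solves $\bar k=\zeta\big(1-P^{-1}\sum_l\phi_ls_l/(s_l+\zeta)\big)$.

Take $\bar k=k+\kappa_\star^2/P$. At finite size, $M$ is the quadratic form of $\hat C(\hat C+\bar k)^{-1}$ in the direction $\Sigma_x^{1/2}\beta$. The trace statement gives $\int(e+k)^{-1}d\tau=P/\zeta$. Therefore
$$M=M_\infty(\zeta),\qquad n=n_\infty(\zeta),\qquad k=\zeta\big(1-n_\infty(\zeta)/P\big).\tag{1}$$
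The map $k\mapsto\zeta$ is an increasing bijection from $(0,\infty)$ to $(\zeta_0,\infty)$.

**Lemma 1.** Fix $P$ and write $\partial=k\,d/dk$. Then
$$\partial u=u-b>0,\qquad\partial n=-(1-r)n<0,$$
$$\partial b\ge0,\qquad\partial\Big(\frac1r-1\Big)\le\frac1r-1 .$$
As $k\to0$, $(u,b,r,n)\to(u_0,u_0,1,P)$. The quantities $n/M$, $n/r$ and $1+b$ stay between positive constants for $k\in(0,\infty)$.

*Proof.* We have $\partial a=-a(1-a)$, which gives the two identities. By Cauchy–Schwarz,
$$\partial b=\frac{2}{M^3}\Big(M\!\int a^3d\mu-\Big(\int a^2d\mu\Big)^2\Big)\ge0,$$
$$\partial r=-2r+\frac2n\int a^3d\tau+r(1-r)\ge-r(1-r).$$
The second inequality is the stated bound for $1/r-1$. The limits hold because $a\to1$ on $e>0$. The uniform bounds hold because any two values of $a$ on the positive part of the support differ by a bounded factor. ∎

**Lemma 2.** Fix $\zeta$ and let $P>n_\infty(\zeta)$ vary. Then $u$ and $n$ are constant, while $b$ and $r$ strictly decrease in $P$.

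*Proof.* The first claim is (1). By Lemma 1 and the chain rule,
$$u-b=\chi\,\zeta\frac{du}{d\zeta},\qquad 1-r=-\chi\,\frac{\zeta n_\infty'}{n_\infty},\qquad \chi=\frac{d\log\zeta}{d\log k}=\frac{P-n_\infty}{P-n_\infty-\zeta n_\infty'}.\tag{2}$$
Since $n_\infty'<0$, the factor $\chi$ strictly increases with $P$, with limit $1$. ∎

### A.3 The saddle-point equations

Let $\nu,G$ be independent standard Gaussians. Put $z=|\nu|+\sqrt T\,G$ and $c_0=\sqrt{2/\pi}$. Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is nonnegative, nonincreasing and 1-Lipschitz. For such $\psi$ define
$$p=-\mathbb E\psi'(z),\qquad q=\mathbb E\psi(z)^2,\qquad m=c_0\,\mathbb E\psi(\sqrt TG).$$
Gaussian integration by parts gives
$$\mathbb E[G\psi(z)]=-\sqrt T\,p,\qquad\mathbb E[|\nu|\psi(z)]=m-p.\tag{3}$$

We use Theorem 1 of [5], for the logistic loss and sign labels, in the following form.

> For $\lambda>0$ the test error converges in probability to $\pi^{-1}\arctan\sqrt T$, where $k,R,T>0$ satisfy
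> $$n=Np,\qquad m=(1+u)\,p,\qquad T=b+r\,\frac qp,\tag{4}$$
> and $\psi$ is the admissible function defined by
> $$\psi(z)=\frac{\bar\psi}{1+e^{R(z+\psi(z))}},\qquad R\bar\psi=V=\frac{k\,n(k)}{\lambda}.\tag{5}$$

To match the notation of [5], normalize the teacher's score to unit variance. Their overlap is then $R$, their self-overlap is $R^2(1+T)$, and $k=\lambda/(P\hat V)$. The proximal map displaces the margin $Rz$ by $R\psi(z)>0$. Their equations become
$$V\hat V=\frac nP=\frac{Np}P,\qquad R=\frac{\hat m}{\hat V}M,\qquad\frac{\hat m}{\hat V}=R+\frac{\mathbb E[|\nu|R\psi]}{p},$$
$$R^2(1+T)=\Big(\frac{\hat m}{\hat V}\Big)^2\int a^2d\mu+R^2\,r\,\frac qp .$$
The second and third force $R>0$, since $0<M<1$. Eliminating $\hat m$ and $\hat V$ gives (4) and (5).

From (3) and (4) we also obtain
$$\mathbb E[(z+\psi)\psi]=q+m-(1+T)p=(1-r)q+(u-b)p.\tag{6}$$
The first equality holds for every admissible $\psi$.

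### A.4 Inequalities for the loss

Consider first the hinge functions $\psi_t(z)=(t-z)_+$. Let $W\sim\mathcal N(t,T)$, $f_0(w)=\mathbb P(|\nu|<w)$ and $f_2(w)=\mathbb E(w-|\nu|)_+^2$. Then
$$p=\mathbb Ef_0(W),\qquad m=c_0\,\mathbb EW_+,\qquad q=\mathbb Ef_2(W).$$
In this section, primes on $p,m,q$ denote derivatives in $t$. All three functions solve $\partial_T=\frac12\partial_t^2$, and $q''=2p$.

At $t=0$ the left side of (6) vanishes. Direct computation then gives
$$p=\frac\theta\pi,\qquad m=\frac{\tan\theta}\pi,\qquad\frac mp-1=u_\star(T),\qquad\frac qp=T-u_\star(T).\tag{7}$$

Suppose $g_1,g_2$ vanish on $w<0$, and that on $w>0$ we have $g_2>0$ and $g_1/g_2$ strictly increasing. Then $\mathbb Eg_1(W)/\mathbb Eg_2(W)$ has positive derivative in $t$. Indeed, the derivative is $T^{-1}$ times the covariance of $W$ and $g_1/g_2$ under the law tilted by $g_2$. This shows that
$$\frac mp,\quad\frac qm,\quad\frac{m'}{p'},\quad\frac q{m-p}\qquad\text{have positive derivative in }t\in\mathbb R.\tag{8}$$
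For the first three ratios, use that on $w>0$ the function $f_0$ is strictly concave and $f_2$ is strictly convex. For the last, both $f_2$ and $c_0w-f_0$ vanish at $0$ together with their first derivatives. The ratio of their second derivatives is
$$\frac{2f_0(w)}{wf_0'(w)}=2\int_0^1e^{w^2(1-x^2)/2}\,dx,\tag{9}$$
which is strictly increasing.

By (7) and (8), the equation $m/p=1+u$ has a unique solution $t\ge0$ whenever $u\ge u_\star(T)$, and this solution is smooth in $(T,u)$. On that domain we write $p(T,u)$ for $p$ and $A(T,u)$ for $q/p$.

**Lemma 3.** On the domain $u\ge u_\star(T)$:

1. $p(T,u)$ strictly increases in $u$ and strictly decreases in $T$.
2. $\partial_TA<1$.
3. $A(T,\cdot)$ is convex.

*Proof.* We first show that
$$m''/m\ge p''/p\qquad\text{for }t\ge0.\tag{10}$$
Let $\alpha=t/T$, $\gamma=1/T$ and $I_j(\gamma)=\int_0^\infty w^je^{\alpha w-\gamma w^2/2}dw$. Let $d$ be $c_0$ times the density of $W$ at $0$. Then
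$$m=d\,I_1(\gamma),\qquad m''=d,\qquad p''=d\,\big(1-I_1(\gamma+1)\big),\qquad p\ge d\,I_1(\gamma+1).$$
The last bound uses $f_0(w)\ge c_0we^{-w^2/2}$. If $p''\le0$, then (10) is clear. Otherwise $p''/p\le1/I_1(\gamma+1)-1$. It thus suffices to prove that, for every fixed $\alpha\ge0$,
$$\frac{d}{d\gamma}\frac1{I_1}=\frac{I_3}{2I_1^2}\le1 .$$
By rescaling $w$ we may take $\gamma=1$. Integration by parts gives $I_1=1+\alpha I_0$ and $I_3=2I_1+\alpha I_0+\alpha^2I_1$. Also $I_0\ge\alpha$, because $e^{\alpha w}\ge\alpha w$. Hence
$$2I_1^2-I_3=\alpha I_1(I_0-\alpha)+\alpha I_0(I_1-1)\ge0,$$
which proves (10).

*Parts 1 and 2.* At fixed $T$, both $p$ and $u$ strictly increase with $t$. At fixed $u$, the heat equation gives $dt/dT=-\eta$, where
$$\eta=\frac{m''/m-p''/p}{2(m'/m-p'/p)}\ge0$$
by (8) and (10). Along this curve,
$$\frac{d\log p}{dT}=\frac{d\log m}{dT}=\frac{m''}{2m}-\eta\frac{m'}m=\frac{m'p''-m''p'}{2(m'p-mp')}<0,$$
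because $m'/p'$ increases. Using $q''=2p$, we also get
$$\frac{dA}{dT}=1-A\Big[\eta\Big(\frac{q'}q-\frac{m'}m\Big)+\frac{m''}{2m}\Big]<1,$$
because $q/m$ increases and $m''>0$.

*Part 3.* Suppose $A(T,\cdot)$ is not convex. Subtracting a suitable affine function of $u$ then produces the strict signs $(-,+,-)$ at three increasing points. After multiplication by $p$, the same signs are taken by
$$q-cp-c'm=\mathbb E\,g(W),\qquad g=f_2-cf_0-c'c_0w_+,$$
for some constants $c,c'$.

On $w>0$ we have $g''=2f_0+cwf_0'$. By (9), $g$ is first concave and then convex there, where either part may be empty. Since $g=0$ on $w\le0$, the sign sequence of $g$ is a subsequence of $(+,-,+)$.

The variation diminishing theorem [18, Chapter 5] states that Gaussian convolution does not increase the number of sign changes, and that it preserves the sign sequence when the number is unchanged. This excludes $(-,+,-)$. ∎

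The next lemma covers the non-interpolating phase, in which $\psi$ need not be a hinge.

**Lemma 4.** Let $u>0$. Suppose an admissible $\psi$ satisfies $p>0$, $m=(1+u)p$ and $T=u+q/p$. Then
$$p\le p_\star:=\pi^{-1}\arctan\sqrt{T_\star(u)}\qquad\text{and}\qquad T\le T_\star(u).$$

*Proof.* Write $T_\star=T_\star(u)$. By (3), the positivity of $\psi$, Cauchy–Schwarz and (7),
$$p\big(\sqrt{TT_\star}-u\big)=\mathbb E\big[\psi(z)\,(-|\nu|-\sqrt{T_\star}\,G)\big]\le\sqrt{p(T-u)}\,\sqrt{p_\star(T_\star-u)} .$$
The left side is positive, and $(\sqrt{TT_\star}-u)^2\ge(T-u)(T_\star-u)$. Hence $p\le p_\star$.

Suppose now that $T>T_\star$, so that $u<u_\star(T)$. Let $p_t,m_t,q_t$ be the quantities of the hinge $\psi_t$ at this value of $T$. By (7) we have $p\le p_\star<p_0$, and so $0<up<m_0-p_0$. There is therefore a $t<0$ with $m_t-p_t=up$.

Put $j(z)=\mathbb E[\,|\nu|\mid z]$. This function is positive, and it is increasing because its derivative is $\operatorname{Var}(|\nu|\mid z)/T$. By (3) and the choice of $t$,
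$$\mathbb E[j\,(\psi-\psi_t)]=0 .$$
The difference $\psi-\psi_t$ is nondecreasing on $z\le t$ and nonnegative on $z\ge t$. It is thus nonpositive to the left of some point $z_0$ and nonnegative to its right. Since $(\psi+\psi_t)/j$ is nonincreasing,
$$q-q_t=\mathbb E\Big[j\,(\psi-\psi_t)\,\frac{\psi+\psi_t}{j}\Big]\le\frac{\psi+\psi_t}{j}(z_0)\;\mathbb E[j\,(\psi-\psi_t)]=0 .$$
With (8) and (7), this gives
$$\frac Tu-1=\frac q{up}\le\frac{q_t}{m_t-p_t}\le\frac{q_0}{m_0-p_0}=\frac T{u_\star(T)}-1,$$
which contradicts $u<u_\star(T)$. ∎

### A.5 The maximum margin branch

Let $0<b\le u$ and $0\le r\le1$. By Lemma 3, the function $T\mapsto T-rA(T,u)$ strictly increases on $(0,T_\star(u)]$. It is at most $b$ at $T=b$. By (7), it is at least $u$ at $T=T_\star(u)$. The equation
$$T=b+rA(T,u)$$
therefore has a unique root $\mathcal T(u,b,r)\in[b,T_\star(u)]$. The root is continuous in its arguments and strictly increasing in $b$ and $r$. Its extreme values include
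$$\mathcal T(u,b,0)=b,\qquad\mathcal T(u,u,1)=T_\star(u).\tag{11}$$

For a fixed width, define
$$T(k)=\mathcal T\big(u(k),b(k),r(k)\big),\qquad N(k)=\frac{n(k)}{p(T(k),u(k))}.$$
These are exactly the solutions of (4) in which $\psi$ is a hinge with $t\ge0$. For a hinge, the left side of (6) equals $t\,\mathbb E\psi$, so in fact $t>0$.

**Lemma 5.** The map $k\mapsto N(k)$ is a decreasing bijection from $(0,\infty)$ to $(0,N_\star(P))$. As $k\to0$, $T(k)\to T_\star(u_0)$.

*Proof.* The map is continuous. As $k\to0$, Lemma 1, (11) and (7) give $T(k)\to T_\star(u_0)$ and $N(k)\to N_\star(P)$. As $k\to\infty$, we have $n\to0$ while $p\ge\theta_0/\pi$, so $N(k)\to0$. It remains to prove injectivity.

Fix $N$. For $g_1\in L^2(\mu)$ with $g_1(0)=0$ and $g_2\in L^2(\tau)$, put
$$X=\int g_1\,d\mu,\qquad S^2=\operatorname{Var}_\mu(g_1)+\int g_2^2\,d\tau .$$
Consider the problem
$$\text{minimize }\int_{e>0}\frac{g_1^2}e\,d\mu+\int\frac{g_2^2}e\,d\tau$$
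$$\text{subject to }\ \mathcal C:=\sqrt N\,\big\|(1-X|\nu|-SG)_+\big\|_{L^2}-\int g_2\,d\tau\le0 .$$
The norm is convex in $(X,S)$ and even in $S$, hence nondecreasing for $S\ge0$. Since $X$ is linear and $S$ is a seminorm, $\mathcal C$ is convex. The objective is strictly convex, so there is at most one minimizer.

Suppose $N(k)=N$, and take
$$g_1=\frac a{tM},\qquad g_2=\frac{\sqrt{Nq}}{tn}\,a .$$
By (4), we have $X=1/t$, $S=\sqrt T/t$ and $\mathcal C=0$. By (3), (4) and the identity $1-a=ka/e$, the gradient of $\mathcal C$ at this point is
$$\Big(-p\sqrt{N/q}\;\frac{1-a}M,\ -(1-a)\Big)=-ktp\sqrt{N/q}\;\Big(\frac{g_1}e,\frac{g_2}e\Big).$$
This is a negative multiple of the gradient of the objective, so $(g_1,g_2)$ is the minimizer. Hence $N$ determines $t$ and $T$, and therefore $p$. It then determines $k$ through $n(k)=Np$. ∎

### A.6 Removing the ridge penalty

**Lemma 6.** Fix $N$ and $P$, and let $\lambda\to0$ in (4) and (5).

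1. If $N<N_\star(P)$, then $T\to T(k)$, where $N(k)=N$, and $\psi$ tends to a hinge with $t>0$.
2. If $N\ge N_\star(P)$, every limit point of $T$ lies in $[u_0,T_\star(u_0)]$. It satisfies the hypotheses of Lemma 4 with $u=u_0$ and $p=P/N$, for an admissible $\psi$ that obeys
$$\min\{\bar\psi/2,\,(-z)_+\}\le\psi(z)\le\bar\psi\tag{12}$$
with some $\bar\psi\in[0,\infty]$.

*Proof.* By Lemma 1 and (4), $T\ge b\ge u_0$, and $m=n/(NM)$ stays between positive constants.

We claim that $T$ is bounded. Suppose $T\to\infty$ along a sequence. The functions $x\mapsto\psi(\sqrt Tx)/\sqrt T$ are nonnegative and 1-Lipschitz, and their Gaussian means tend to zero. They are dominated by a constant plus $|x|$, so they tend to zero in Gaussian $L^2$. Since $q\le\mathbb E\psi(\sqrt TG)^2$, it follows that $q/T\to0$. On the other hand,
$$\frac qT=\frac n{Nr}\Big(1-\frac bT\Big)$$
stays away from zero by Lemma 1. This contradiction proves the claim.

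It follows that $\psi(0)$ is bounded. Every sequence $\lambda\to0$ therefore has a subsequence along which $T$ converges, $\psi$ converges locally uniformly, and $k,R,\bar\psi$ converge in $[0,\infty]$. The quantities $m$ and $q$ converge, and so does $p$ by (3). The limit of $\psi$ is admissible, and it is nonzero because $m>0$. Before the limit, $\psi(-\bar\psi/2)=\bar\psi/2$ and $\psi\le\bar\psi$. This gives (12), which passes to the limit.

*Suppose $k\to0$.* Then (4) becomes the hypothesis of Lemma 4, with $u=u_0$ and $p=P/N$. That lemma gives $N\ge N_\star(P)$ and $T\le T_\star(u_0)$.

*Suppose $k$ has a limit in $(0,\infty]$.* The function $kn(k)$ is increasing, so $R\bar\psi\to\infty$. If $R$ were bounded, (5) would make $\bar\psi$ bounded too. Hence $R\to\infty$.

Rewrite (5) as
$$z+\psi(z)=R^{-1}\log\big(\bar\psi/\psi(z)-1\big).$$
If $\bar\psi$ were bounded, the limit would satisfy $z+\psi\le0$ wherever $\psi>0$. This contradicts (6), whose right side is at least $(1-r)q$ and so stays away from zero. Thus $\bar\psi\to\infty$.

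In the limit, $z+\psi(z)$ therefore equals the constant $t=\lim R^{-1}\log\bar\psi\ge0$ wherever $\psi(z)>0$. By continuity, $\psi=\psi_t$. In particular $p>0$, so the limit of $k$ is finite. The limit lies on the branch of Section A.5, and $N=N(k)<N_\star(P)$.

The two cases give complementary ranges of $N$. In the second, $k$ is unique by Lemma 5. ∎

### A.7 Proof of Theorem 1

Part (c) is contained in Lemma 6. The main step for part (a) compares two points on the same branch.

**Lemma 7.** At a fixed width, if $k'\le k$, then
$$T(k')\le\max\{T(k),\,T_\star(b(k))\}.$$

*Proof.* Write $T,u,b,r$ for the values at $k$, and $T',u',b',r'$ for those at $k'$. Suppose that $T'>T$ and $T'>T_\star(b)$. With $u_\star=u_\star(T')$, we then have
$$b'\le b<u_\star\le u'\le u .$$
Define the affine function
$$\Lambda(x)=(T'-b)\big(1+\ell\,(x-b)\big),\qquad\ell=\frac{1/r-1}{u-b}>0 .$$
We compare $A(T',\cdot)$ with $\Lambda$ at three points.

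*At $u_\star$.* By (7),
$$A(T',u_\star)=T'-u_\star<T'-b\le\Lambda(u_\star).$$

*At $u$.* Since $T'>T$, Lemma 3 gives $T'-rA(T',u)>T-rA(T,u)=b$. Hence
$$A(T',u)<(T'-b)/r=\Lambda(u).$$

*At $u'$.* On $[k',k]$ the function $u(\cdot)-b$ is positive. By Lemma 1,
$$\partial\big(u(\cdot)-b\big)=u(\cdot)-b(\cdot)\ge u(\cdot)-b .$$
Together with the last inequality of Lemma 1, this shows that $(1/r(\cdot)-1)/(u(\cdot)-b)$ is nonincreasing on $[k',k]$. Therefore $1/r'\ge1+\ell(u'-b)$, and
$$A(T',u')=(T'-b')/r'\ge\Lambda(u').$$

Since $u'\in[u_\star,u]$, these three inequalities contradict the convexity of $A(T',\cdot)$. ∎

**Widening at fixed $\zeta$.** Take a point $k$ on the branch of width $P$, and let $P'\ge P$. By (1), the branch of width $P'$ has a point with the same $\zeta$. We mark its quantities with a tilde. By Lemma 2, it has the same $u$ and $n$, while $\tilde b\le b(k)$ and $\tilde r\le r(k)$. The monotonicity of $\mathcal T$ and Lemma 3(1) give
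$$\tilde b\le b(k),\qquad\tilde T\le T(k),\qquad\tilde N\le N(k).\tag{13}$$
All three inequalities are strict if $P'>P$.

**Part (a).** Let $T$ and $T'$ correspond to $(N,P)$ and $(N',P')$. We must show that $T'\le T_\star(T)$. In both phases, $T\ge u_0(P)\ge u_0(P')$.

If $N'\ge N_\star(P')$, Lemma 6 gives $T'\le T_\star(u_0(P'))\le T_\star(T)$.

Now let $N'<N_\star(P')$. Take any $k$ on the branch of width $P$ with $N(k)\le N$. By (13), $\tilde N\le N'$. Lemmas 5 and 7, applied at width $P'$, give
$$T'\le\max\{\tilde T,T_\star(\tilde b)\}\le\max\{T(k),T_\star(b(k))\}.$$
There are two cases.

- If $N<N_\star(P)$, choose $k$ with $N(k)=N$. Then $b(k)\le T(k)=T$, so the right side is at most $T_\star(T)$.
- If $N\ge N_\star(P)$, every $k$ is allowed. As $k\to0$, the right side tends to $T_\star(u_0(P))\le T_\star(T)$.

**Part (b).** Both points lie on their branches, since $N<N_\star(P)<N_\star(P')$. Use primes for the quantities at $(N,P')$. By (13), $\tilde N<N$, so Lemma 5 gives $\zeta'<\zeta$. By (1), $u'<u$ and $n'>n$. The sample size is the same at both points, so
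$$p(T',u')=n'/N>n/N=p(T,u).$$
If $T'\ge T$, Lemma 3(1) would give $p(T',u')<p(T',u)\le p(T,u)$, a contradiction. Hence $T'<T$. ∎

### A.8 Proof of Theorem 2

**Part (a).** Take two blocks with $\phi_1\sigma_1+\phi_2\sigma_2=1$, so that $\kappa_1$ and $\kappa_\star$ are fixed. Choose the teacher variances so that $\mu_1=\cos^2\theta$ and $\mu_2=\sin^2\theta$. Set $P'=1$ and $P=\varepsilon$, where $\varepsilon$ will tend to zero.

The bounds $\kappa_\star^2/\zeta\le n_\infty(\zeta)\le(\kappa_1^2+\kappa_\star^2)/\zeta$ show that, at both widths,
$$\kappa_\star^2\le\zeta_0\le(\kappa_1^2+\kappa_\star^2)/\varepsilon .$$
On this interval, $M_\infty\to\cos^2\theta$ uniformly as $\sigma_1\to\infty$ and $\sigma_2\to0$. The normalization is maintained by letting $\phi_1\to0$. For each $\varepsilon$ we can therefore choose the blocks so that $u_0(\varepsilon)$ and $u_0(1)$ are both within $\varepsilon$ of $\tan^2\theta$.

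Since $N_\star(1)>2$, Lemmas 5 and 6 provide $N\in(1,N_\star(1))$ for which $\tan^2\theta(N,1)$ is within $\varepsilon$ of $T_\star(u_0(1))$. Hence $\theta(N,1)\to\Theta(\theta)$ as $\varepsilon\to0$.

At the smaller width, $N_\star(\varepsilon)\to0$, so Lemma 6(2) applies for small $\varepsilon$. It gives $p=\varepsilon/N\to0$ and $m=(1+u_0)p\to0$. Since $T\ge u_0$ stays away from zero, the lower bound in (12) forces $\bar\psi\to0$. The upper bound in (12) then gives
$$0\le T-u_0=\frac qp\le\frac{\bar\psi\,m}{c_0\,p}=\frac{\bar\psi\,(1+u_0)}{c_0}\to0 .$$
Hence $\theta(N,\varepsilon)\to\theta$, for every choice of limit points.

**Part (b).** Index the blocks by $l=0,\dots,K+1$. For a large $L$ and a small $\varepsilon$, set
$$\phi_l\propto L^{2l},\qquad\sigma_l=\varepsilon L^{-4l},\qquad\mu_0=\cos^2\theta,\qquad\mu_{K+1}=\sin^2\theta,$$
with all other shares zero. For $1\le j\le K$, consider
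$$\zeta_j=Ls_j,\qquad\zeta_j'=s_j/L .$$
These points satisfy $\zeta_1>\zeta_1'>\dots>\zeta_K>\zeta_K'$.

Fix $L$ first, and let $\varepsilon\to0$ and $P\to\infty$. For $\tanh$ we have $\kappa_1\to1$ and $\kappa_\star^2=O(\varepsilon^3)$. Thus $\kappa_\star^2/\zeta\to0$ and $\chi\to1$ at each of the $2K$ points. Write $a_l=s_l/(s_l+\zeta)$, which does not depend on $\varepsilon$ at these points. By (1) and (2),
$$u\to\frac1{\sum_l\mu_la_l}-1,\qquad b\to\frac{\sum_l\mu_la_l^2}{(\sum_l\mu_la_l)^2}-1,\qquad r\to\frac{\sum_l\phi_la_l^2}{\sum_l\phi_la_l}.$$

Now let $L\to\infty$. At all $2K$ points, $a_0\to1$ and $a_{K+1}\to0$, so $u$ and $b$ tend to $\tan^2\theta$. The value of $r$ alternates:

- At $\zeta_j$, we have $\sum_l\phi_la_l\ge\phi_j/(L+1)$ and $\sum_l\phi_la_l^2=O(\phi_j/L^2)$. So $r\to0$.
- At $\zeta_j'$, we have $\sum_l\phi_la_l\ge\phi_j/2$ and $\sum_l\phi_la_l(1-a_l)=O(\phi_j/L)$. So $r\to1$.

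By (11) and the continuity of $\mathcal T$, the value of $T$ tends to $\tan^2\theta$ at each $\zeta_j$, and to $\tan^2\Theta(\theta)$ at each $\zeta_j'$. Choose $L$ large, then $\varepsilon$ small and $P$ large, so that all $2K$ angles are within $\delta$ of their limits.

Let $N_j$ and $N_j'$ be the sample sizes of the branch at $\zeta_j$ and $\zeta_j'$. By Lemma 5 they are in the required order. By Lemma 6, the angles at these sample sizes are $\theta(N_j,P)$ and $\theta(N_j',P)$. ∎
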